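\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=20mm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Consistent estimation for an errors-in-variables regression model\\ whose exact rows are not labeled}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an errors-in-variables regression model with $n$ regressors and $\ell$ responses, in which some columns and $j$ rows are exact. The noisy rows miss $d\ge1$ directions of the regressor space, so the exact rows are indispensable. We ask whether one has to be told which rows they are. For $j\le n$ exact rows in general position, we prove that consistent estimation without this information is possible if and only if $d/j+2/\ell<1$. In this range, an estimator built from orthogonal projections finds the exact rows and is strongly consistent, without knowing $j$, $d$, or the noise level. Outside it, every estimator fails at almost every parameter under Gaussian noise. Total least squares, optimized over the choice of the exact rows, is consistent precisely in the smaller range $d/j+4/\ell<1$.
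\end{abstract}

\section{Introduction}
A basic model of data fitting is an overdetermined system $AX\approx B$ in which both $A\in\R^{m\times n}$ and $B\in\R^{m\times\ell}$ are measured with error. Its standard solver is the total least squares method (TLS)~\cite{GV}, which is strongly consistent as $m\to\infty$~\cite{Gleser,Shklyar}. When $k$ columns of $A$ and $j$ rows of $[A\ \ B]$ are free of error, one obtains a constrained problem (CTLS) that can still be solved by orthogonal transformations~\cite{Demmel}. Aishima~\cite{Aishima} proved the strong consistency of its solution, and of a second estimator based on orthogonal projections.

These theorems allow the noisy rows to be collinear. They may miss $d$ directions of $\R^n$, provided that the exact rows supply them. A fixed number of rows then decides consistency, however large $m$ is. Both estimators begin by projecting onto the null space of these rows, and so they must be told where the rows are.

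We ask whether this information is needed. Suppose, for example, that a few reference measurements have been merged into a large table and their labels are lost. If $j>n$, they reveal themselves by a linear dependence. For $j\le n$, which includes the range treated in~\cite{Aishima}, there is no such signal, because any $n$ generic rows are fitted exactly by some $X$.

We show that, for $j\le n$, the labels can be recovered exactly when
\begin{align*}
\frac dj+\frac2\ell<1 .
\end{align*}
For $d\ge1$, the same inequality decides whether $X$ can be estimated consistently. At least three responses are therefore needed, and the number of exact columns plays no role. When the inequality holds, a projection method identifies the exact rows for all large $m$ with probability one. When it is strictly reversed, even their presence cannot be detected. The obvious extension of CTLS does not reach this limit: its own sharp condition has $4$ in place of $2$. The cases of equality are settled for both conditions.

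Section~\ref{sec:prev} reviews earlier results, and Section~\ref{sec:aim} formulates the question. The estimator and its strong consistency are in Section~\ref{sec:est}. Section~\ref{sec:imp} proves that no estimator has a larger range of consistency. Section~\ref{sec:ctls} determines the range for CTLS, and Section~\ref{sec:concl} concludes.

\section{Previous study}\label{sec:prev}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\langle\cdot,\cdot\rangle$ for the trace inner product, $\sigma_{\min}$ for the smallest singular value, and $\preceq$ for the semidefinite order. The letter $K$ denotes positive constants that do not depend on $m$ and may change from line to line. Matrices with no columns are to be omitted, and $\R^0$ has Lebesgue measure one.

\subsection{The regression model with exact rows and columns}
Fix $n,\ell,j\ge1$ and $0\le k\le n$. Let $N=n+\ell$, $D={\rm diag}(0_{k\times k},I_{N-k})$, and $J=\{1,\ldots,j\}$. The unknowns are $X\in\R^{n\times\ell}$ and a deterministic design $\bar{\vec a}_1,\bar{\vec a}_2,\ldots\in\R^n$. The rows $\vec c_i^\top$ of the data matrix $C=[A\ \ B]\in\R^{m\times N}$ are given by
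\begin{align}\label{eq:model}
\bar{\vec c}_i=\begin{bmatrix}\bar{\vec a}_i\\ X^\top\bar{\vec a}_i\end{bmatrix},\qquad
\vec c_i=\bar{\vec c}_i\quad(i\in J),\qquad
\vec c_i=\bar{\vec c}_i+\begin{bmatrix}0_{k\times1}\\ \vec e_i\end{bmatrix}\quad(i\notin J).
\end{align}
For an index set $T$, the matrices $A_T$ and $C_T$ consist of the rows of $A$ and $C$ with indices in $T$.

\begin{assumption}\label{as:noise}
The vectors $\vec e_i\in\R^{N-k}$ are i.i.d.\ with mean zero and covariance $\sigma^2I$.
\end{assumption}

\begin{assumption}\label{as:design}
The matrices $\Gamma_m=m^{-1}\sum_{i\le m}\bar{\vec a}_i\bar{\vec a}_i^\top$ converge to a matrix $\Gamma$ whose leading $k\times k$ block is positive definite.
\end{assumption}

Put $r={\rm rank}(\Gamma)$ and $d=n-r$. Let $U\in\R^{n\times r}$ and $V\in\R^{n\times d}$ be orthonormal bases of the range and the null space of $\Gamma$. Let $\cZ$ be the set of $N\times\ell$ matrices with orthonormal columns. We split $Z\in\cZ$ into its first $n$ rows $Z_{\rm upper}$ and its last $\ell$ rows $Z_{\rm lower}$, and define
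\begin{align*}
X[Z]=-Z_{\rm upper}Z_{\rm lower}^{-1}
\end{align*}
whenever the inverse exists.

The projection estimator of~\cite{Aishima} subtracts an estimated multiple of $D$ from the Gram matrix of the noisy rows. It applies the Rayleigh--Ritz procedure to the result on the null space of $C_J$, and returns $X[Z]$ for the Ritz vectors $Z$ of the $\ell$ smallest Ritz values. In our notation its consistency reads as follows.

\begin{theorem}[{\cite[Lemma~2 and Theorem~4]{Aishima}}]
Suppose that ${\rm rank}(A_J)=j<n$ and ${\rm rank}(A_JV)=d$. Under Assumptions~\ref{as:noise} and~\ref{as:design}, the projection estimator converges to $X$ with probability one.
\end{theorem}

The CTLS solution is treated in~\cite[Theorem~5]{Aishima}. Thus $d$ labeled exact rows compensate for $d$ missing directions, for every $\ell$. If some directions are still missing, the set of solutions can be estimated~\cite{Aishima2}. All these results use the set $J$.

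\subsection{Accurate observations at unknown positions}
Points on an $n$-dimensional subspace can be found among generic outliers once there are more than $n$ of them. This underlies consensus maximization and robust subspace recovery~\cite{FB,AW}. The case $j>n$ below is of this known kind and is included for completeness.

The closest statistical work concerns samples with unknown, unequal variances~\cite{CDKL,LY,PJL,CV}. For a common Gaussian mean, Compton and Valiant~\cite{CV} showed that already in dimension two one can attain, up to logarithms, the known-variance rate with the best sample omitted. The benefit of several responses in our problem is a related effect. Regression with a scalar response, exact regressors, and a hidden subset of accurate responses is studied in~\cite{PJL,DGKLP,CS}. We know of no earlier result on a bounded set of linearly independent exact rows hidden in an errors-in-variables model, or on the case where such rows are needed to determine $X$.

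Three general ideas are borrowed. Searching for accurate samples inside a coarse confidence set is the principle of the hybrid estimator in~\cite{PJL}. Minimizing a residual over a subspace, in place of a Rayleigh quotient, is Jia's refined projection~\cite{Jia}. Our negative results use the second moment method for planted structures; see~\cite{WX}.

\section{Problem setting and the question of this study}\label{sec:aim}
We keep the model~\eqref{eq:model}, but for each $m$ the observer receives $\vec c_1,\ldots,\vec c_m$ in an unknown order. The exact columns are known. Our positive results hold for every order, and our negative results hold when the order is uniformly random.

We add two assumptions. The first gives a rate for the Gram matrix and limits the chance that a noisy row looks exact. The second holds for almost every $A_J$ when $j\ge d$.

\begin{assumption}\label{as:density}
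The vectors $\vec e_i$ have a bounded density and a finite fourth moment.
\end{assumption}

\begin{assumption}[General position]\label{as:gp}
We have $j\ge d$. Any $\min(j,n)$ rows of $A_J$ are linearly independent, and so are any $d$ rows of $A_JV$.
\end{assumption}

No rate of convergence is imposed in Assumption~\ref{as:design}. For $p=2$ and $p=4$, consider the condition
\begin{align*}
({\rm C}_p)\qquad\qquad j>n\quad\text{or}\quad(j-d)\ell>pj .
\end{align*}
We shall prove that $({\rm C}_2)$ is the condition for recovering $J$. For $d\ge1$ it is also the condition for estimating $X$ consistently, and $({\rm C}_4)$ is the condition for CTLS to do so. For example, when $n=10$ and $d=1$, the least numbers of exact rows are as follows.
\begin{center}
\begin{tabular}{l|ccccccc}
$\ell$ & $1,2$ & $3$ & $4$ & $5$ & $6$ & $7,8$ & $\ge9$\\ \hline
with labels & 1&1&1&1&1&1&1\\
without labels, best estimator & 11&4&3&2&2&2&2\\
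without labels, CTLS & 11&11&11&6&4&3&2
\end{tabular}
\end{center}

An informal count motivates $({\rm C}_2)$. The noisy rows determine an $r$-dimensional subspace of $\R^N$ to accuracy $m^{-1/2}$. Modulo this subspace, the exact rows form a $j\times(d+\ell)$ matrix of rank $d$, which is a condition of codimension $(j-d)\ell$. One therefore expects about $m^{j-(j-d)\ell/2}$ sets of noisy rows that imitate them.

\section{The proposed estimator using orthogonal projections}\label{sec:est}
Assumptions~\ref{as:noise}--\ref{as:gp} are in force in this section.

\subsection{Deterministic asymptotic analysis}
Define
\begin{align*}
W_*=[I\ \ X]^\top,\qquad
\bar F_m=\sum_{i\le m}\bar{\vec c}_i\bar{\vec c}_i^\top=mW_*\Gamma_mW_*^\top,\qquad
\bar S=W_*\Gamma W_*^\top,\qquad
W_m=m^{-1}\bar F_m\begin{bmatrix}U\\0\end{bmatrix}=W_*\Gamma_mU .
\end{align*}
Then $m^{-1}\bar F_m\to\bar S$ and ${\rm rank}(\bar S)=r$.

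\begin{lemma}\label{lem:det}
There is $\kappa\in(0,1)$ such that the following hold for all large $m$ and all $Z\in\cZ$.
\begin{enumerate}
\item[(i)] $m^{-1}\bar F_m+D\succeq2\kappa^2I$. Hence $\|Z^\top\bar F_mZ\|\le\kappa^2m$ implies $\sigma_{\min}(DZ)\ge\kappa$.
\item[(ii)] If $L\subset J$ and $|L|\le d$, the singular values of $[W_m\ \ C_L^\top]$ lie in $[\kappa,1/\kappa]$.
\item[(iii)] If $C_LZ=0$ for some $L\subset J$ with $|L|=d$, then $\|Z^\top W_*\|\le K\|Z^\top W_m\|$.
\item[(iv)] If $\|Z^\top W_*\|\le1/2$, then $X[Z]$ exists and $\|X[Z]-X\|\le K\|Z^\top W_*\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
A null vector of $\bar S+D$ is annihilated by both terms. It is therefore supported on the first $k$ coordinates, and it vanishes by Assumption~\ref{as:design}. So $\bar S+D$ is positive definite, which gives (i).

Next, $[W_m\ \ C_L^\top]=W_*[\Gamma_mU\ \ A_L^\top]$. If $\Gamma U\vec x+A_L^\top\vec y=0$, multiplication by $V^\top$ and Assumption~\ref{as:gp} give $\vec y=0$, and then $\vec x=0$. Thus the second factor converges to a matrix of full column rank, and (ii) follows. For $|L|=d$ this factor is square with bounded inverse, which proves (iii).

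Finally, $W_*^\top Z=Z_{\rm upper}+XZ_{\rm lower}$. Under the hypothesis of (iv), each unit vector $\vec x$ satisfies
$1\le\|Z_{\rm upper}\vec x\|+\|Z_{\rm lower}\vec x\|\le\frac12+(1+\|X\|)\|Z_{\rm lower}\vec x\|$.
Hence $Z_{\rm lower}^{-1}$ is bounded, and $X[Z]-X=-W_*^\top ZZ_{\rm lower}^{-1}$.
\end{proof}

Put $\tau_m=\sqrt m\log m$. Our estimator and the CTLS solution will be confined, respectively, to the deterministic sets
\begin{align*}
\cZ^{(2)}_m=\{Z\in\cZ:\|\bar F_mZ\|\le2\tau_m\},\qquad
\cZ^{(4)}_m=\{Z\in\cZ:\|Z^\top\bar F_mZ\|\le2\tau_m\}.
\end{align*}
For large $m$, Lemma~\ref{lem:det}(i) gives $\sigma_{\min}(DZ)\ge\kappa$ on both sets. Moreover,
\begin{align}
\|Z^\top W_m\|&\le2m^{-1/2}\log m&&(Z\in\cZ_m^{(2)}),\label{eq:W2}\\
\|Z^\top W_M\|&\le M^{-1}\|\bar F_M\|^{1/2}\|Z^\top\bar F_MZ\|^{1/2}\le KM^{-1/4}\log M&&(Z\in\cZ_m^{(4)},\ M\le m<2M),\label{eq:W4}
\end{align}
where the last inequality uses $\bar F_M\preceq\bar F_m$.

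\subsection{Design of the estimator and its strong consistency}
We correct the Gram matrix as in~\cite{Aishima}, but using all the rows:
\begin{align*}
\mu=\max\{t\in\R:C^\top C-tD\succeq0\},\qquad F=C^\top C-\mu D .
\end{align*}
Call row $i$ a \emph{candidate} if $\|\vec c_i\|\le\log m$. This excludes very long noisy rows, which Assumption~\ref{as:design} permits and whose relative error is small. Call a set $T$ of candidates \emph{admissible} if some $Z\in\cZ$ satisfies
\begin{align}\label{eq:adm}
C_TZ=0,\qquad\|FZ\|\le\tau_m .
\end{align}
Let $\widehat J$ be any admissible set of the largest cardinality, let $\widehat Z$ be any matrix satisfying~\eqref{eq:adm} for it, and set
\begin{align*}
\widehat X=X[\widehat Z].
\end{align*}
If this is undefined, set $\widehat X=0$. The construction uses none of $j$, $d$, $\sigma$, or the order of the rows.

To test~\eqref{eq:adm}, take an orthonormal basis $P_T$ of the null space of $C_T$. The set $T$ is admissible exactly when $P_T$ has at least $\ell$ columns and the $\ell$th smallest singular value of $FP_T$ is at most $\tau_m$. Each such null space is determined by at most $n$ rows, so $O(m^n)$ projections suffice.

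The first step of the analysis is a quantitative version of~\cite[Lemma~4]{Aishima}.

\begin{lemma}\label{lem:F}
With probability one, $\|F-\bar F_m\|=o(\tau_m)$.
\end{lemma}
\begin{proof}
The matrix $R=C^\top C-\bar F_m-(m-j)\sigma^2D$ is a sum of independent centered matrices $\xi_i$ $(j<i\le m)$ with $\E\|\xi_i\|_{\rm F}^2\le K(1+\|\bar{\vec c}_i\|^2)$. Since $\sum_{i\le m}\|\bar{\vec c}_i\|^2=O(m)$, the indices $2^q\le i<2^{q+1}$ contribute $O(q^{-2})$ to $\sum_i\tau_i^{-2}\E\|\xi_i\|_{\rm F}^2$. This series converges, so Kolmogorov's criterion~\cite{Chung} yields $\eta:=\|R\|/(2\kappa^2)=o(\tau_m)$ with probability one. By Lemma~\ref{lem:det}(i),
\begin{align*}
-\eta(m^{-1}\bar F_m+D)\preceq R\preceq\eta(m^{-1}\bar F_m+D).
\end{align*}
Once $\eta\le m$, the left inequality gives $\mu\ge(m-j)\sigma^2-\eta$. A column $\vec y$ of $[X^\top\ \ {-I}]^\top$ satisfies $\bar F_m\vec y=0$ and $D\vec y\ne0$. Evaluating the right inequality at $\vec y$ gives $\mu\le(m-j)\sigma^2+\eta$. Therefore $\|F-\bar F_m\|\le\|R\|+\eta$.
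\end{proof}

The next lemma bounds the probability that given noisy rows are annihilated by a matrix $Z$ that is almost orthogonal to prescribed directions.

\begin{lemma}\label{lem:ball}
Let $0<\gamma<1$, $0<\delta\le\gamma/2$, $\rho\ge1$, $0\le q\le N$, and $\epsilon_1,\ldots,\epsilon_q\ge\delta$. Let $W=[\vec w_1,\ldots,\vec w_q]\in\R^{N\times q}$ be deterministic with singular values in $[\gamma,1/\gamma]$, and let $T$ be a set of $t$ indices outside $J$. Let $\cE$ be the event that $\|\vec c_i\|\le\rho$ for all $i\in T$ and that some $Z\in\cZ$ satisfies
\begin{align*}
C_TZ=0,\qquad\sigma_{\min}(DZ)\ge\gamma,\qquad\|Z^\top\vec w_h\|\le\epsilon_h\quad(h=1,\ldots,q).
\end{align*}
Then
\begin{align*}
\cP(\cE)\le K\rho^{Nt}\,\delta^{(t-n)\ell}\,(\epsilon_1\cdots\epsilon_q)^\ell,
\end{align*}
where $K$ depends only on $\gamma$, $t$, $N$, and the bound on the noise density.
\end{lemma}
\begin{proof}
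Let $\Xi\in\R^{N\times\ell}$ be a standard Gaussian matrix independent of the data. Then $Z'=\Xi(\Xi^\top\Xi)^{-1/2}$ is uniform on $\cZ$ and independent of $\Xi^\top\Xi$. Let $\cE'$ be the event that
\begin{align*}
\sigma_{\min}(DZ')\ge\gamma/2,\qquad
\|Z'^\top\vec w_h\|\le2\epsilon_h/\gamma\quad(h\le q),\qquad
\|\vec c_i\|\le\rho,\quad\|Z'^\top\vec c_i\|\le\rho\delta\quad(i\in T).
\end{align*}
Suppose that $\cE$ occurs with a matrix $Z$. Then $\cE'$ occurs whenever $\|Z'-ZO\|\le\delta$ for some orthogonal matrix $O$. This has conditional probability at least $\delta^{n\ell}/K$, since the $\ell$-dimensional subspaces of $\R^N$ form a compact homogeneous manifold of dimension $n\ell$. Hence $\cP(\cE)\le K\delta^{-n\ell}\cP(\cE')$.

Now fix $Z'$ with $\sigma_{\min}(DZ')\ge\gamma/2$. The conditions on $\vec c_i$ confine $\vec e_i$ to a ball of radius $\rho$. They also confine its projection onto the $\ell$-dimensional range of the last $N-k$ rows of $Z'$ to a ball of radius $2\rho\delta/\gamma$. By the density bound and independence, they hold for all $i\in T$ with probability at most $K(\rho^N\delta^\ell)^t$.

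Finally, $\Xi^\top\vec w_h=(\Xi^\top\Xi)^{1/2}Z'^\top\vec w_h$, and $\Xi^\top W$ has a density bounded by $K$. Thus
\begin{align*}
\cP(\|\Xi\|\le1)\,\cP(\|Z'^\top\vec w_h\|\le2\epsilon_h/\gamma\text{ for all }h)
\le\cP(\|\Xi^\top\vec w_h\|\le2\epsilon_h/\gamma\text{ for all }h)\le K(\epsilon_1\cdots\epsilon_q)^\ell .
\end{align*}
The three estimates together prove the lemma.
\end{proof}

We can now exclude imitations of the exact rows. Some care is needed for an almost sure statement, because $W_m$ may drift by much more than $m^{-1/2}$ while the sample size doubles.

\begin{lemma}\label{lem:false}
Let $p\in\{2,4\}$ and assume $({\rm C}_p)$. With probability one, the following holds for all large $m$. If $T$ is a set of at least $j$ candidates and $C_TZ=0$ for some $Z\in\cZ_m^{(p)}$, then $T=J$.
\end{lemma}
\begin{proof}
A set violating the claim contains a noisy index. Passing to a subset, it suffices to exclude such sets with $|T|=j$ and $s:=|T\cap J|<j$, which we call \emph{false}. In all uses of Lemma~\ref{lem:ball}, $\gamma\le\kappa$ is a sufficiently small fixed constant, and $\epsilon_h=\delta$ unless stated otherwise.

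Suppose first that $j>n$. A false set contains $n+1$ indices of which at least one is noisy. Let $L$ be the set of exact ones among them. Lemma~\ref{lem:ball} with $W=C_L^\top$, $t=n+1-|L|$, and $\rho=\log m$ bounds the probability by $K\rho^{Nt}\delta^\ell$ for arbitrarily small $\delta$. It is therefore zero for each of the countably many choices of $m$ and the indices.

Now let $j\le n$. Then $(j-d)\ell\ge pj+1$, and in particular $\ell\ge p+1$. Let $M$ be a large power of two, and consider all $m$ with $M\le m<2M$. Put $\rho=\log(2M)$ and $\delta=K_0M^{-1/p}\log M$, where $K_0$ is a large constant. We write $\lesssim$ for an inequality up to a constant times a power of $\log M$. Then
\begin{align}\label{eq:count}
M^j\delta^{(j-d)\ell}\lesssim M^{-1/p}.
\end{align}
We show that a false set occurs for one of these $m$ with probability $\lesssim M^{-1/8}$. The Borel--Cantelli lemma then completes the proof.

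\emph{Case 1: $s\ge d$.} Lemma~\ref{lem:det}(iii), with~\eqref{eq:W2} or with~\eqref{eq:W4} for $W_m$, gives $\|Z^\top W_*\|\le\delta$. This condition does not involve $m$. Apply Lemma~\ref{lem:ball} with $W=W_*$ to a single noisy index of $T$, and sum over this index. The total probability is $\lesssim M\delta^\ell\lesssim M^{-1/p}$.

\emph{Case 2: $s<d$, and either $p=4$ or $s\ge1$.} For a fixed $m$, apply Lemma~\ref{lem:ball} to $T\setminus J$ with $W=[W_m\ \ C_{T\cap J}^\top]$. Here $t=j-s$ and $q=r+s$, so the power of $\delta$ is $(j-d)\ell$. There are $O(M^{j-s})$ sets $T$, and by~\eqref{eq:count} their total probability is $\lesssim M^{-s-1/p}$. If $p=4$, the single matrix $W_M$ serves for all $m$ by~\eqref{eq:W4}. If $s\ge1$, we sum over the $M$ values of $m$. Either way we obtain $\lesssim M^{-1/p}$.

\emph{Case 3: $p=2$ and $s=0<d$.} Let $\lambda_m$ be the $(r+1)$th largest eigenvalue of $\bar F_m$, which is nondecreasing in $m$. The $r$ largest eigenvalues are at least $M/K$. We show that a large $\lambda_m$ gives an extra constraint on $Z$, while a small $\lambda_m$ limits the drift.

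If $\lambda_m>M^{3/4}$, let $W$ consist of $r+1$ leading orthonormal eigenvectors of $\bar F_m$. Since $\|\bar F_mZ\|\le2\tau_m$, Lemma~\ref{lem:ball} applies with $\epsilon_1=\cdots=\epsilon_r=\delta$ and $\epsilon_{r+1}=M^{1/4}\delta$. Summing over $T$ and all these $m$, and using $\ell\ge3$, we obtain
\begin{align*}
M\cdot M^j\delta^{(j-d)\ell}(M^{1/4}\delta)^\ell\lesssim M^{1/2-\ell/4}\le M^{-1/4}.
\end{align*}

The remaining $m$, if any, form an interval $M\le m\le m_*$. Let $Q$ consist of $r$ leading orthonormal eigenvectors of $\bar F_{m_*}$, and put
\begin{align*}
\vec u_i=Q^\top\bar{\vec c}_i,\qquad\vec v_i=\bar{\vec c}_i-Q\vec u_i,\qquad
\Lambda_m=\sum_{i\le m}\vec u_i\vec u_i^\top,\qquad
\Theta_m=\Big(\sum_{i\le m}\vec v_i\vec u_i^\top\Big)\Lambda_m^{-1}.
\end{align*}
Both $m^{-1}\bar F_m$ and $m_*^{-1}\bar F_{m_*}$ are close to $\bar S$, so $\|\Lambda_m^{-1}\|\le K/M$. We also have $\sum_{i\le m_*}\|\vec u_i\|^2\le KM$ and $\sum_{i\le m_*}\|\vec v_i\|^2\le NM^{3/4}$. The Cauchy--Schwarz inequality gives $\sum_{i\le m_*}\|\vec u_i\|\|\vec v_i\|\le KM^{7/8}$, and hence $\|\Theta_m\|\le KM^{-1/8}$. From the identity
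\begin{align*}
\Theta_m-\Theta_{m-1}=(\vec v_m-\Theta_{m-1}\vec u_m)\vec u_m^\top\Lambda_m^{-1}
\end{align*}
we then get $\sum_{M<m\le m_*}\|\Theta_m-\Theta_{m-1}\|\le KM^{-1/8}$.

Consequently, we can select $O(M^{3/8})$ of the matrices $Q+\Theta_m$ so that each of the others is within $M^{-1/2}$ of a selected one. They are deterministic, and their singular values lie in $[1/2,2]$. Since $Q+\Theta_m=\bar F_mQ\Lambda_m^{-1}$, every $Z\in\cZ_m^{(2)}$ satisfies $\|Z^\top W\|\le\delta$ for some selected matrix $W$. Lemma~\ref{lem:ball} and~\eqref{eq:count} bound the total probability by $\lesssim M^{3/8-1/2}$, as required.
\end{proof}

\begin{theorem}[Strong consistency]\label{thm:main}
Under Assumptions~\ref{as:noise}--\ref{as:gp}, the following hold with probability one.
\begin{enumerate}
\item[(i)] If $({\rm C}_2)$ holds, then $\widehat J$ is the set of exact rows for all large $m$.
\item[(ii)] If $({\rm C}_2)$ holds or $d=0$, then $\|\widehat X-X\|=O(m^{-1/2}\log m)$.
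\end{enumerate}
\end{theorem}
\begin{proof}
For all large $m$, the exact rows are candidates, and $\|F-\bar F_m\|\le\tau_m$ by Lemma~\ref{lem:F}. An orthonormal basis $Z$ of the null space of $W_*^\top$ satisfies $C_JZ=0$ and $\bar F_mZ=0$. Hence $J$ is admissible and $|\widehat J|\ge j$. Also, $\widehat Z\in\cZ_m^{(2)}$. Lemma~\ref{lem:false} now gives (i).

For (ii), Lemma~\ref{lem:det}(iii) applies to $\widehat Z$, either by (i) or with $L=\emptyset$ when $d=0$. The rate follows from~\eqref{eq:W2} and Lemma~\ref{lem:det}(iv).
\end{proof}

\begin{remark}
Under $({\rm C}_2)$, the set $\widehat J$ can be passed to any method that requires labels, including the two estimators of~\cite{Aishima}. With probability one, the output is eventually identical to the output for the true labels.
\end{remark}

\section{Necessity of the condition for arbitrary estimators}\label{sec:imp}
In this section $d\le j\le n$. Fix $\sigma>0$ and a positive semidefinite $\Gamma$ of rank $r=n-d$ whose leading $k\times k$ block is positive definite. In the \emph{Gaussian model}, the errors have the law $\mathcal N(0,\sigma^2I)$, the rows are shuffled uniformly, and the design sequence $(\bar{\vec a}_i)_{i>j}$ is drawn once, with independent $\mathcal N(0,\Gamma)$ terms. Assumptions~\ref{as:noise}--\ref{as:gp} then hold for almost every $A_J$ and almost every design sequence.

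\subsection{Noisy rows that imitate exact rows}
Write $X=UH+VG$ with $H\in\R^{r\times\ell}$ and $G\in\R^{d\times\ell}$. The parameter is $\theta=(H,G,A_J)$, and the exact rows are $C(\theta)=[A_J\ \ A_JX]$. After averaging over the design, the noisy rows are i.i.d.\ $\mathcal N(0,\bar S+\sigma^2D)$. This covariance is positive definite and depends on $\theta$ only through $H$. We denote it by $\Sigma_H$, and the density by $f_H$.

For an ordered $j$-tuple $T$ of distinct positions, let $\cP^{H_0}_{\theta,T}$ be the law of an $m\times N$ matrix that has $C(\theta)$ at the positions $T$ and independent rows of density $f_{H_0}$ elsewhere. Put $\cP_{\theta,T}=\cP^H_{\theta,T}$. Its average over all $T$ is the law $\cP_\theta$ of the shuffled data. Let $\mathcal Q_H$ be the law of $m$ independent rows of density $f_H$, with no exact rows, and let $\E_H$ be the corresponding expectation.

Suppose that $H$ and $H_0$ lie in a bounded set and their entries differ by at most a small $\delta$. A Gaussian integral gives $\int f_{H_0}^2/f_H=\det(I-\Delta^2)^{-1/2}\le1+K\delta^2$, where $\Delta=\Sigma_H^{-1/2}\Sigma_{H_0}\Sigma_H^{-1/2}-I$. By the Cauchy--Schwarz inequality, every event $\cE$ satisfies
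\begin{align}\label{eq:chi}
\cP^{H_0}_{\theta,T}(\cE)\le e^{Km\delta^2}\cP_{\theta,T}(\cE)^{1/2},\qquad
|\cP^{H_0}_{\theta,T}(\cE)-\cP_{\theta,T}(\cE)|\le(e^{Km\delta^2}-1)^{1/2}.
\end{align}

Let $\cK$ be a compact set of parameters satisfying Assumption~\ref{as:gp}, and let $\omega(H)$ be the Lebesgue measure of its section at $H$. For a real $p>0$, put $\delta=m^{-1/p}$. Let $\phi$ be the uniform density on the cube of side $\delta$ centered at $0\in\R^{r\times\ell}$. Given $H_0$, let $\nu$ be the image of the measure
\begin{align*}
\phi(H-H_0)1_\cK(\theta)\,d\theta
\end{align*}
under $\theta\mapsto C(\theta)$. Its mass is $\omega_m(H_0)=(\phi*\omega)(H_0)$. The functions $\omega_m$ are uniformly bounded and vanish outside a fixed bounded set. They converge to $\omega$ almost everywhere by the Lebesgue differentiation theorem.

Finally, take $2j$ disjoint blocks of $b=\lfloor m/(2j)\rfloor$ positions. Let $\cT_1$ be the Cartesian product of the first $j$ blocks, and $\cT_2$ that of the other $j$ blocks.

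\begin{lemma}\label{lem:second}
Assume $(j-d)\ell\le pj$, and put $\beta_m=m^{(j-d)\ell/(pj)-1}\le1$. The measure $\nu$ has a density $g$ with respect to $f_{H_0}^{\otimes j}$. For $\cT\in\{\cT_1,\cT_2\}$, the statistic $\zeta=b^{-j}\sum_{T\in\cT}g(C_T)$ satisfies
\begin{align}\label{eq:tilt}
\E_{H_0}(\zeta1_\cE)=\int_\cK\phi(H-H_0)\,b^{-j}\sum_{T\in\cT}\cP^{H_0}_{\theta,T}(\cE)\,d\theta
\end{align}
for every event $\cE$. Moreover, with $\omega_m=\omega_m(H_0)$ and uniformly in $H_0$,
\begin{align}\label{eq:moments}
\E_{H_0}\zeta=\omega_m,\qquad
\E_{H_0}(\zeta-\omega_m)^2\le K\omega_m\beta_m,\qquad
\mathcal Q_{H_0}(\zeta\ge\omega_m/2)\ge\omega_m/K .
\end{align}
\end{lemma}
\begin{proof}
Only $H_0$ in a fixed bounded set need be considered. Let $L\subset\{1,\ldots,j\}$ have $s\ge1$ elements, and let $\nu_L$ be the marginal of $\nu$ on the rows in $L$. Let $\Xi_1,\Xi_2$ be independent standard Gaussian matrices. The function $\phi(H-H_0)1_\cK(\theta)$ is at most $K$ times the density of $(H_0+\delta\Xi_1,\Xi_2)$ at $(H,G)$, and it vanishes unless $A_J$ lies in a compact set of matrices in general position.

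For such an $A_J$ and this Gaussian law of $(H,G)$, the $\ell$ columns of $A_LX$ are independent Gaussian vectors with covariance
\begin{align*}
\delta^2A_LUU^\top A_L^\top+A_LVV^\top A_L^\top .
\end{align*}
This matrix dominates both $\delta^2A_LA_L^\top$ and $A_LVV^\top A_L^\top$. By general position and compactness, all its $s$ eigenvalues are at least $\delta^2/K$, and $\min(s,d)$ of them are at least $1/K$. Integrating out the other rows of $A_J$, we find that $\nu_L$ has a Lebesgue density at most $K\delta^{-(s-d)_+\ell}$, where $x_+=\max(x,0)$. Its support lies in a fixed compact set, on which $f_{H_0}^{\otimes s}\ge1/K$. Hence its density $g_L$ with respect to $f_{H_0}^{\otimes s}$ satisfies
\begin{align*}
g_L\le K\delta^{-(s-d)_+\ell}\le K(m\beta_m)^s,
\end{align*}
because $(s-d)_+\le s(j-d)/j$. In particular $g$ exists. Its definition gives~\eqref{eq:tilt} and the mean of $\zeta$.

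At most $b^{2j-s}$ pairs $T,T'\in\cT$ agree precisely in the coordinates $L$. For each of them,
\begin{align*}
\E_{H_0}\big(g(C_T)g(C_{T'})\big)=\int g_L^2f_{H_0}^{\otimes s}\le K\omega_m(m\beta_m)^s .
\end{align*}
Disjoint pairs contribute at most $\omega_m^2$ to $\E_{H_0}\zeta^2$. Summation over $L$ proves the variance bound, and also $\E_{H_0}\zeta^2\le K\omega_m$. The last claim is trivial if $\omega_m=0$. Otherwise it follows from the Paley--Zygmund inequality $\cP(\zeta\ge\frac12\E\zeta)\ge(\E\zeta)^2/(4\E\zeta^2)$.
\end{proof}

\subsection{Inconsistency of all estimators}
The estimators in the next theorem are arbitrary sequences of measurable functions of the shuffled data. They may depend on $j$, $\Gamma$, and $\sigma$.

\begin{theorem}[Impossibility]\label{thm:imp}
Suppose that $({\rm C}_2)$ fails, and let $\widetilde J$ and $\widetilde X$ be any estimators in the Gaussian model. For Lebesgue almost every $(X,A_J)$ and almost every design sequence, the following hold with this design held fixed.
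\begin{enumerate}
\item[(i)] The probability that $\widetilde J$ is the set of positions of the exact rows does not tend to one.
\item[(ii)] If $d\ge1$, then $\widetilde X$ does not converge to $X$ in probability.
\end{enumerate}
\end{theorem}
\begin{proof}
In either part, say that the estimator \emph{succeeds} if the convergence in question holds. For fixed $\theta$, a finite permutation of the design sequence leaves the law of the shuffled data unchanged for all large $m$. By the Hewitt--Savage zero--one law~\cite{Chung}, the set of successful designs has probability zero or one. In the second case, dominated convergence gives success after averaging over the design. It therefore suffices to show that the Borel set $\mathcal A$ of parameters with this averaged success is null. Suppose that it has positive measure.

We construct compact sets $\cK_1,\cK_2\subset\mathcal A$ satisfying Assumption~\ref{as:gp}, whose section measures $\omega^{(1)},\omega^{(2)}$ are both positive on a set of $H$ of positive measure. We also construct events $\cE_1,\cE_2$ that cover the sample space and satisfy
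\begin{align}\label{eq:eps}
\varepsilon_\iota(\theta):=b^{-j}\sum_{T\in\cT_\iota}\cP_{\theta,T}(\cE_\iota)\longrightarrow0\qquad(\theta\in\cK_\iota,\ \iota=1,2).
\end{align}

For (i), let $\cK_1=\cK_2$ be a compact subset of $\mathcal A$ of positive measure in general position. Let $\cE_\iota$ be the event that $\widetilde J$ is not the set of entries of any tuple in $\cT_\iota$.

For (ii), consider an $H$ at which the section of $\mathcal A$ has positive measure. For some rational $\alpha$, both $\{G_{11}<\alpha\}$ and $\{G_{11}>\alpha\}$ meet this section in positive measure. One $\alpha$ serves for a set of $H$ of positive measure. By inner regularity we can choose $\cK_1\subset\mathcal A\cap\{G_{11}<\alpha\}$ and $\cK_2\subset\mathcal A\cap\{G_{11}>\alpha\}$ as required. Let $\cE_1=\{(V^\top\widetilde X)_{11}\ge\alpha\}$, and let $\cE_2$ be its complement.

In both parts, success implies~\eqref{eq:eps}. Indeed, the average of an error probability over $\cT_\iota$ is at most $(m/b)^j\le K$ times its average over all tuples.

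Apply Lemma~\ref{lem:second} with $p=2$ to $(\cK_\iota,\cT_\iota)$, obtaining $\zeta_\iota$. Since $m\delta^2=1$, formulas~\eqref{eq:tilt} and~\eqref{eq:chi}, Jensen's inequality, and dominated convergence give
\begin{align}\label{eq:upper}
\int\E_{H_0}(\zeta_\iota1_{\cE_\iota})\,dH_0\le K\int_{\cK_\iota}\varepsilon_\iota(\theta)^{1/2}\,d\theta\longrightarrow0 .
\end{align}
On the other hand, $\zeta_1$ and $\zeta_2$ use disjoint rows, so they are independent under $\mathcal Q_{H_0}$. By~\eqref{eq:moments},
\begin{align*}
\E_{H_0}(\zeta_11_{\cE_1}+\zeta_21_{\cE_2})\ge\E_{H_0}\min(\zeta_1,\zeta_2)
\ge K^{-1}\omega^{(1)}_m\omega^{(2)}_m\min(\omega^{(1)}_m,\omega^{(2)}_m).
\end{align*}
By Fatou's lemma, the integral of the right side over $H_0$ has a positive lower limit. This contradicts~\eqref{eq:upper}.
\end{proof}

Away from the boundary, a table with exact rows cannot be distinguished from a table without them.

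\begin{theorem}[Undetectability]\label{thm:tv}
Suppose that $j\le n$ and $(j-d)\ell<2j$. For every probability density $\pi$ of $\theta$,
\begin{align*}
\lim_{m\to\infty}\ \sup_\cE\Big|\int\big(\cP_\theta(\cE)-\mathcal Q_H(\cE)\big)\pi(\theta)\,d\theta\Big|=0 .
\end{align*}
\end{theorem}
\begin{proof}
By linearity and approximation in $L^1$, we may replace $\pi$ by $1_\cK$, where $\cK$ is compact and in general position. Choose $p<2$ with $(j-d)\ell<pj$, so that $m\delta^2\to0$ and $\beta_m\to0$. Integrate~\eqref{eq:tilt} over $H_0$.

By~\eqref{eq:moments} and the convergence $\omega_m\to\omega$ in $L^1$, the left side is $\int_\cK\mathcal Q_H(\cE)\,d\theta+o(1)$. By the second bound in~\eqref{eq:chi}, the right side is $\int_\cK b^{-j}\sum_{T\in\cT}\cP_{\theta,T}(\cE)\,d\theta+o(1)$. Both errors are uniform in $\cE$. Now average over the images of $\cE$ under all permutations of the rows. The first integral is unchanged, and the second becomes $\int_\cK\cP_\theta(\cE)\,d\theta$.
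\end{proof}

\section{Consistency analysis for the CTLS solution without labels}\label{sec:ctls}
If $j$ is known, the natural extension of CTLS lets the optimization choose the exact rows:
\begin{align}\label{eq:ctls}
\min_{X',\,\Delta C,\,T}\|\Delta C\|_{\rm F}^2\quad\text{subject to}\quad
(C+\Delta C)\begin{bmatrix}X'\\-I\end{bmatrix}=0,\quad(\Delta C)D=\Delta C,\quad(\Delta C)_T=0,
\end{align}
where $T$ ranges over the sets of $j$ candidates.

For $Y=[X'^\top\ \ {-I}]^\top$ we have $Y^\top DY\succeq I$. Put $\Psi(X')=Y(Y^\top DY)^{-1}Y^\top$. The shortest permitted correction of row $i$ has squared norm $\vec c_i^\top\Psi(X')\vec c_i$, and the row can be left uncorrected exactly when $Y^\top\vec c_i=0$. Hence~\eqref{eq:ctls} amounts to minimizing
\begin{align*}
\Phi(X')=\langle C^\top C,\Psi(X')\rangle
\end{align*}
over the closed set $\mathcal X_m$ of matrices $X'$ that fit at least $j$ candidates exactly. This set contains $X$ for large $m$.

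The map $\Psi$ is continuous, and it is injective because $\Psi(X')$ and $Y$ have the same range. If $Z$ is an orthonormal basis of this range, then $X'=X[Z]$, $\Psi(X')=Z(Z^\top DZ)^{-1}Z^\top$, and
\begin{align}\label{eq:Psi}
\langle D,\Psi(X')\rangle=\ell,\qquad\Psi(X')\succeq ZZ^\top .
\end{align}

\begin{theorem}[Range of consistency of CTLS]\label{thm:ctls}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose that $({\rm C}_4)$ holds or $d=0$. Under Assumptions~\ref{as:noise}--\ref{as:gp}, with probability one, problem~\eqref{eq:ctls} has a solution for all large $m$, and all its solutions converge to $X$.
\item[(ii)] Suppose that $({\rm C}_4)$ fails and $1\le d\le j$. In the Gaussian model, for every $(X,A_J)$ there is a neighborhood $\mathcal O_0$ of $X$ with the following property. For almost every design sequence, the probability that~\eqref{eq:ctls} has a solution in $\mathcal O_0$ does not tend to one.
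\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $X'\in\mathcal X_m$ satisfy $\Phi(X')\le\Phi(X)$, and let $Z$ be as above. Since $F\succeq0$ and $\bar F_m\Psi(X)=0$, formula~\eqref{eq:Psi} and Lemma~\ref{lem:F} give
\begin{align*}
{\rm tr}(Z^\top FZ)\le\langle F,\Psi(X')\rangle=\Phi(X')-\ell\mu\le\Phi(X)-\ell\mu=\langle F-\bar F_m,\Psi(X)\rangle=o(\tau_m).
\end{align*}
So, for all large $m$, every such $Z$ lies in $\cZ_m^{(4)}$. Under $({\rm C}_4)$, Lemma~\ref{lem:false} gives $C_JZ=0$. In this case, and also when $d=0$, Lemma~\ref{lem:det}(iii),(iv) and~\eqref{eq:W4} with $M=m$ yield $\|X'-X\|\le Km^{-1/4}\log m$. The set of these $X'$ is thus nonempty and compact, and it shrinks to $X$.

(ii) By the zero--one argument in the proof of Theorem~\ref{thm:imp}, we may average over the design. Write $X=UH_0+VG_0$. Choose $G_1\ne G_0$, and put $X_1=UH_0+VG_1$ and $\Omega=\Psi(X)-\Psi(X_1)\ne0$. There are bounded neighborhoods $\mathcal O_0$ of $X$ and $\mathcal O_1$ of $X_1$ such that
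\begin{align}\label{eq:sep}
\langle\Omega,\Psi(X')-\Psi(X'')\rangle\ge\tfrac12\|\Omega\|_{\rm F}^2\qquad(X'\in\mathcal O_0,\ X''\in\mathcal O_1).
\end{align}

We first find a feasible point in $\mathcal O_1$. Let $\cK$ be a product of closed balls around $H_0$, $G_1$, and a $j\times n$ matrix in general position. Take them so small that $UH+VG\in\mathcal O_1$ and Assumption~\ref{as:gp} holds throughout $\cK$. Then $\omega_m(H_0)$ is a positive constant for large $m$. Problem~\eqref{eq:ctls} does not depend on the order of the rows, so we may place noisy rows in all the blocks of $\cT_1$.

Apply Lemma~\ref{lem:second} with $p=4$, taking $g$ to vanish off the support of $\nu$. With probability at least a constant $\alpha>0$ we have $\zeta>0$. Then $j$ of the rows in these blocks equal $C(\theta)$ for some $\theta\in\cK$ with $\|H-H_0\|\le Km^{-1/4}$. These rows are bounded and hence are candidates. So $X''=UH+VG$ belongs to $\mathcal X_m\cap\mathcal O_1$, and
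\begin{align}\label{eq:cost}
\langle\bar S,\Psi(X'')\rangle\le{\rm tr}\big((X''-X)^\top\Gamma(X''-X)\big)\le Km^{-1/2}.
\end{align}

Next we show that this point can beat all of $\mathcal O_0$. Write
\begin{align*}
C^\top C=C_J^\top C_J+(m-j)(\bar S+\sigma^2D)+\sqrt m\,(R_1+R_2).
\end{align*}
Here $\sqrt m\,R_1$ is the sum of $\vec c_i\vec c_i^\top-\Sigma_{H_0}$ over the $jb$ rows in the blocks of $\cT_1$, and $\sqrt m\,R_2$ is the sum over the other noisy rows. By Chebyshev's inequality, there is $K_1$ such that, with probability at least $\alpha/2$, both $\zeta>0$ and $\|R_1\|\le K_1$.

The matrix $R_2$ is independent of this event and converges in law to a Gaussian symmetric matrix. The limit has full support, since a nonzero quadratic form in a nondegenerate Gaussian vector has positive variance. Hence, for every fixed $t>0$, the event $\|R_2-t\Omega\|<1$ has probability bounded away from zero for large $m$. On the intersection of the two events, \eqref{eq:Psi}, \eqref{eq:sep}, \eqref{eq:cost}, and $\langle\bar S,\Psi(X')\rangle\ge0$ give
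\begin{align*}
\Phi(X')-\Phi(X'')\ge\sqrt m\,\big(\tfrac t2\|\Omega\|_{\rm F}^2-K\big)\qquad\text{for all }X'\in\mathcal O_0,
\end{align*}
where $K$ does not depend on $t$. For a large fixed $t$ the right side is positive. Thus, with probability bounded away from zero, no point of $\mathcal O_0$ is a solution.
\end{proof}

\begin{remark}
In the Gaussian model, $\max_{i\le m}\|\vec c_i\|=O(\sqrt{\log m})$ with probability one, so eventually every row is a candidate. Both parts of Theorem~\ref{thm:ctls} then hold also when $T$ in~\eqref{eq:ctls} ranges over all sets of $j$ rows.
\end{remark}

\section{Conclusion}\label{sec:concl}
We have determined when the labels of the exact rows in the model~\eqref{eq:model} can be dispensed with. For $1\le d\le j\le n$ and exact rows in general position, consistent estimation is possible precisely when $d/j+2/\ell<1$ (Theorems~\ref{thm:main} and~\ref{thm:imp}). CTLS achieves it precisely when $d/j+4/\ell<1$ (Theorem~\ref{thm:ctls}).

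The gap comes from the way in which the projection is used. A misfit of size $\delta$ changes the residual $\|FZ\|$ by about $m\delta$, but it changes the CTLS objective by only about $m\delta^2$. Both are compared with noise of size $\sqrt m$.

Our positive results use a bounded density and a fourth moment, which the labeled theory does not need, and our negative results are proved for Gaussian errors. The thresholds for heavier tails and for exact rows in special position remain open.

\end{document}
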